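\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Exact equilibria in polynomial time for the linear slowdown arrival game at moderate load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many users with equal service demands choose when to enter a processor sharing system whose speed falls linearly with its occupancy. They enter in the order of their desired departure times, and pay for travel time and for the squared deviation from these times. Ravner, Haviv and Vu solved this game for two users with a common desired departure time. For more users they described an exponential enumeration and proposed a heuristic. We show that an exact pure Cournot Nash equilibrium can be computed in polynomial time, for any number of users, any desired departure times and any weight on travel time, provided that the load is at most $(3-\sqrt5)/2$. Here the load is the fraction of the free flow speed that is lost when all users are present. We also show that the sequential game has a Subgame Perfect equilibrium at every load below one, and we find its unique path in closed form, for any number of users, in two regimes. In the first the load is moderate, the desired departure times are close and the weight on travel time is small. In the second this weight is large.
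\end{abstract}

\section{Introduction}
When everybody on a road network moves at one speed, set by the total density, a newcomer delays those ahead of him as well as those behind him. Ravner, Haviv and Vu \cite{RHV} modelled the resulting choice of arrival times as a game between $N$ atomic users, played either simultaneously or sequentially. Their main results, Propositions 4.1 and 4.2 in \cite{RHV}, describe the Subgame Perfect Nash equilibria (SPNE) and the Cournot Nash equilibria (CNE) for two users who wish to depart at the same time. For larger $N$ their exact method goes through all the orders in which arrivals and departures can interlace, and there are exponentially many. They therefore turned to a best response heuristic, which has no convergence guarantee.

Our main result, Theorem \ref{thm:main}, is that the enumeration can be avoided when the load is at most $\rho^*:=(3-\sqrt5)/2\approx0.382$. In this range an exact CNE can be computed in time polynomial in the binary length of the data, with no further condition on the parameters. The bound on the load lets us replace the equilibrium property by first order conditions. The main task is to solve these conditions, which jump whenever an arrival passes a departure. We smooth the jumps over a window of exponentially small width, and solve the smoothed system by two nested contractions whose rates do not depend on that width. One linear program then gives an exact equilibrium. The constants in our analysis are large, so this is a statement about complexity rather than a practical recipe. For the sequential game, Theorem \ref{thm:spne} gives the equilibrium path explicitly for every $N$ in two parameter regimes, one in which all the trips overlap and one in which none do.

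The study of trip timing begins with the fluid bottleneck of Vickrey \cite{V}. Mahmassani and Herman \cite{MH} considered a speed that is linear in the density, and models with a single network speed are now known as bathtub models (see Jin \cite{J}). Ameli et al.\ \cite{A} proved existence of an equilibrium in a mean field version and approximated it heuristically. For atomic users at a bottleneck, Satsukawa, Wada and Iryo \cite{SWI} worked with approximate equilibria, since exact ones may fail to exist.

In queueing theory the subject was opened by Glazer and Hassin \cite{GH}, and it is surveyed by Haviv and Ravner \cite{HR}. Glazer, Hassin and Ravner \cite{GHR} studied a single machine game with earliness and tardiness penalties. Apart from \cite{RHV}, the closest work is that of Ravner and Nazarathy \cite{RN} on centralised scheduling of the present system. We know of no earlier polynomial-time equilibrium algorithm for this game, and of no explicit SPNE for more than two users.

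\section{Traffic model}
Each of $N\geq2$ users covers a distance of one. When $q$ users are present, they all move at speed $\beta-\alpha(q-1)$, where $\alpha,\beta>0$. The \emph{load} is $\rho:=\alpha(N-1)/\beta$, and we always assume $\rho<1$. If user $i$ arrives at $a_i$ and departs at $d_i$ then he pays
\[
c_i=(d_i-d_i^*)^2+\gamma(d_i-a_i),
\]
where $d_1^*\leq\dots\leq d_N^*$. We take $\gamma>0$, since for $\gamma=0$ the schedule with $\mathbf d=\mathbf d^*$ is a CNE and is computed in polynomial time in \cite{RN}. Replacing $(\alpha,\beta,\gamma,\mathbf d^*)$ by $(\alpha/\beta,1,\beta\gamma,\beta\mathbf d^*)$ multiplies all times by $\beta$ and all costs by $\beta^2$. From now on, therefore, $\beta=1$. We write
\[
v_n:=1-\alpha(n-1),\qquad\text{so that}\quad v_0=1+\alpha,\quad v_1=1,\quad v_N=1-\rho .
\]
The condition $\rho\leq\rho^*$ is equivalent to
\begin{equation}\label{eq:load}
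1/v_N\leq1+v_N .
\end{equation}

A vector is \emph{ordered} if its coordinates are non-decreasing. An ordered arrival vector $\mathbf a$ determines a unique departure vector $\mathbf d$, which is also ordered \cite[Lemmas 2.1 and 2.2]{RN}. For ordered vectors the dynamics read
\begin{equation}\label{eq:dyn}
d_i-a_i-\alpha\sum_{j<i}(d_j-a_i)^+-\alpha\sum_{k>i}(d_i-a_k)^+=1,\qquad i=1,\dots,N.
\end{equation}
Travel times lie in $[1,1/v_N]$, and by \eqref{eq:dyn} the graph of $\mathbf a\mapsto\mathbf d$ is a finite union of closed polyhedra. This map is therefore continuous and piecewise affine. Statements about its derivatives along a line are meant to hold outside a finite set. We put $a_0:=-\infty$, $a_{N+1}:=\infty$ and
\[
n_j:=|\{k\geq j:a_k<d_j\}| .
\]

Both games depend on the effect of delaying a group of users.

\begin{proposition}\label{prop:slope}
Let users $i,\dots,i+m-1$ arrive together at a variable time $t\in(a_{i-1},a_{i+m})$, with the other arrivals fixed. Define
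\[
p:=|\{j<i:d_j>t\}|,\qquad P:=\prod_{j=i-p}^{i-1}\frac{v_{n_j-1}}{v_{n_j}} .
\]
The derivatives with respect to $t$ satisfy $d_j'=0$ for $j<i-p$, $d_j'<0$ for $i-p\leq j<i$, and
\begin{equation}\label{eq:slope}
\sum_{j<i}d_j'=m(1-P),\qquad d_i'=\frac{v_p-m\alpha P}{v_{n_i}} .
\end{equation}
Moreover $1\leq P\leq v_{N-p}/v_N\leq 1/v_N$, and $P=v_{N-p}/v_N$ if $a_N<d_1$. If $\rho<1/2$ then $v_p-(N-p)\alpha P>0$, and in particular $d_i'>0$.
\end{proposition}

\begin{proof}
Differentiate \eqref{eq:dyn} on an interval where $\mathbf d$ is affine and each $d_j-a_k$ has constant sign. By induction, $d_j'=0$ for $j<i-p$. Let $u_j:=m-\sum_{h<j}d_h'$, so that $u_{i-p}=m$. For $i-p\leq j<i$ the equation of user $j$ gives $v_{n_j}d_j'=-\alpha u_j$, and hence $u_{j+1}=u_jv_{n_j-1}/v_{n_j}$. Thus $d_j'<0$ and $u_i=mP$. The equation of user $i$ gives $v_{n_i}d_i'=v_p-\alpha u_i$.

The ratio $v_{n-1}/v_n=1+\alpha/v_n$ increases with $n$, and the $l$-th factor of $P$ has $n_j\leq N-l+1$, with equality if $a_N<d_1$. This yields the bounds on $P$. Finally,
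\[
v_p-(N-p)\alpha\frac{v_{N-p}}{v_N}=v_N-\frac{p(N-p)\alpha^2}{v_N}\geq\frac{1-2\rho}{v_N}.\qedhere
\]
\end{proof}

\section{Ordered arrival game}
We use the two formulations of \cite{RHV}. In the simultaneous game a user who selects an earlier time than his predecessor is held back until the predecessor arrives. Thus, if user $i$ deviates from an ordered vector $\mathbf a$ to $t\geq a_{i-1}$, the arrival times become
\[
(a_1,\dots,a_{i-1},\,t,\,\max\{t,a_{i+1}\},\dots,\max\{t,a_N\}).
\]
We denote his resulting departure time by $D_i(t)$.

\begin{definition}
An ordered vector $\mathbf a$ is a CNE if, for each $i$, the time $a_i$ minimises $(D_i(t)-d_i^*)^2+\gamma(D_i(t)-t)$ over $t\geq a_{i-1}$.
\end{definition}

In the sequential game user $i$ observes the history $(a_1,\dots,a_{i-1})$, and his strategy assigns a time $a_i\geq a_{i-1}$ to each history.

\begin{definition}
A profile of such strategies is an SPNE if, after every history, the action of the user who moves minimises his cost, given the strategies of the users after him.
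\end{definition}

In either game, a change of action affects the cost at the rate
\begin{equation}\label{eq:marg}
c_i'=\gamma\bigl(r_i(d_i)\,d_i'-a_i'\bigr),\qquad r_i(d):=1+\frac2\gamma(d-d_i^*).
\end{equation}
The functions $r_i$ are increasing, and $r_i\geq r_{i+1}$.

\section{The sequential game}\label{sec:seq}
Backward induction needs some care, because careless tie-breaking by a later user may leave an earlier one without a minimiser. The following argument is the construction of Harris \cite{H}, adapted to unbounded action sets.

\begin{proposition}\label{prop:exist}
An SPNE exists for every $\rho<1$.
\end{proposition}

\begin{proof}
Let $\mathcal E_{N+1}(\mathbf a):=\{\mathbf a\}$. For a history $h=(a_1,\dots,a_{i-1})$, let $M_i(h,t)$ be the maximum of $c_i$ over $\mathcal E_{i+1}(h,t)$, let $m_i(h):=\inf_{t\geq a_{i-1}}M_i(h,t)$, and let
\[
\mathcal E_i(h):=\bigcup_{t\geq a_{i-1}}\{\mathbf a\in\mathcal E_{i+1}(h,t):c_i(\mathbf a)\leq m_i(h)\}.
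\]
Suppose $\mathcal E_{i+1}$ has non-empty values and a closed graph, and is locally bounded. Then $M_i$ is upper semicontinuous. So is $m_i$, which for $i>1$ is the infimum of $M_i(h,a_{i-1}+g)$ over $g\geq0$. Since travel times are bounded, $c_i\to\infty$ as $|a_i|\to\infty$, uniformly in the other arrivals. Hence $\mathcal E_i$ is locally bounded and has a closed graph. A limit point of schedules taken along a minimising sequence for $m_i(h)$ lies in $\mathcal E_i(h)$. All three properties therefore hold for every $i$.

The users start by following a plan in $\mathcal E_1$. Whenever user $i$ leaves the current plan after a history $h$ by playing $t$, the plan is replaced by a maximiser of $c_i$ in $\mathcal E_{i+1}(h,t)$. At each history the current plan belongs to $\mathcal E_i(h)$. Following it costs at most $m_i(h)$, and leaving it costs at least $m_i(h)$.
\end{proof}

To describe the path when all trips overlap, define
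\[
A_j:=1+\frac{v_j}{v_{N-j}}-\frac{v_j}{v_N}\quad(0\leq j<N),\qquad
\hat d_i:=d_i^*+\frac\gamma2\left(\frac{A_{N-i}}{A_{i-1}}-1\right),
\]
and $\kappa:=\min_{1\leq j<N}A_j/v_j$. Note that $A_0=1$, and that $A_j/v_j=A_{N-j}/v_{N-j}$ for $j\geq1$. To describe the path when no trips overlap, define $\bar d_1:=d_1^*$ and $\bar d_i:=\max\{d_i^*,\bar d_{i-1}+1\}$.

\begin{theorem}\label{thm:spne}
Let $N\geq2$ and $\rho<1$. In each of the following cases all SPNE have the same path.
\begin{enumerate}
\item Suppose that $A_0>A_1>\dots>A_{N-1}>0$, as is true whenever $\rho\leq\rho^*$, and that
\begin{equation}\label{eq:small}
\hat d_N-d_1^*+\sqrt{\gamma\rho/(1-\rho)}\leq\kappa .
\end{equation}
Then the departure times are $d_i=\hat d_i$, and the arrival times are given by
\[
a_1=\hat d_N-\frac1{v_N}-\sum_{j<N}A_{N-j}(\hat d_{j+1}-\hat d_j),\qquad
a_{j+1}-a_j=\frac{v_{N-j}}{v_j}(\hat d_{j+1}-\hat d_j).
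\]
\item Suppose that $\gamma\alpha\geq2(1-2\alpha)(\bar d_i-d_i^*)$ for all $i$. Then $d_i=\bar d_i$ and $a_i=\bar d_i-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Case 1.} If $\rho\leq\rho^*$ then $A_j/v_j\geq2-1/v_N>0$ for $j\geq1$. Moreover, by \eqref{eq:load},
\[
A_j-A_{j+1}=\alpha\left(\frac{v_0+v_N}{v_{N-j}v_{N-j-1}}-\frac1{v_N}\right)>0,\qquad 0\leq j\leq N-2 .
\]
This proves the side claim.

We now reduce the history to a single number. Given $a_1,\dots,a_i$, let $z_i$ be the time at which users $i,\dots,N$ would depart if they all arrived at $a_i$. Thus $z_1=a_1+1/v_N$ and $z_N=d_N$, and $z_i=z_{i-1}$ when $a_i=a_{i-1}$. Proposition \ref{prop:slope}, with $m=n_i=N-i+1$ and $p\leq i-1$, shows that
\begin{equation}\label{eq:z}
\frac{\partial z_i}{\partial a_i}\geq\frac{v_{i-1}}{v_m}-\frac{m\alpha}{v_N}=A_{i-1}>0,
\end{equation}
with equality as long as user $1$ is present at time $a_i$. We may therefore let user $i$ choose $z_i\geq z_{i-1}$ instead of $a_i$.

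If user $1$ is present until $a_i$, then by that time he has covered the distance
\[
\sum_{j<i}v_j(a_{j+1}-a_j)=\sum_{j<i}\frac{v_j}{A_j}(z_{j+1}-z_j)\leq\frac{z_i-z_1}{\kappa}.
\]
If $a_{i-1}\leq d_1<a_i$, we can apply this with $a_i$ replaced by $d_1$, and we find that $z_i-z_1>\kappa$. Hence $z_N-z_1\leq\kappa$ implies $a_N\leq d_1$. In that event user $j+1$ trails user $j$ by the distance $v_j(a_{j+1}-a_j)$, which he covers at speed $v_{N-j}$ after time $d_j$. So
\begin{equation}\label{eq:gaps}
z_{j+1}-z_j=A_j(a_{j+1}-a_j)=A_{N-j}(d_{j+1}-d_j)\qquad\text{if }z_N-z_1\leq\kappa .
\end{equation}

Define $\hat z_N:=\hat d_N$ and $\hat z_{j+1}-\hat z_j:=A_{N-j}(\hat d_{j+1}-\hat d_j)$. These differences are positive, because $A_{N-j}/A_{j-1}$ is strictly increasing in $j$. Put $\hat z_{N+1}:=\infty$ and $\underline z:=\hat d_N-\kappa$. Fix an SPNE and consider only plays with $z_1\geq\underline z$. We claim that the cost of user $i$, as a function of his choice $z$, is strictly decreasing for $z<\hat z_i$ and strictly increasing for $z>\hat z_i$. In particular, each user $i\geq2$ chooses $\max\{z_{i-1},\hat z_i\}$.

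Assume the claim for the users after $i$, so that $z_k=\max\{z,\hat z_k\}$ for $k>i$. If $z\geq\hat z_N$ then they all join user $i$, and $d_i=z$. Otherwise \eqref{eq:gaps} applies. Thus $d_i$ is given by the continuous function of $z$ which equals $\hat d_j$ at $\hat z_j$ and has slope $1/A_{N-j}$ on $(\hat z_j,\hat z_{j+1})$ for each $j\geq i$, and which has slope $1/A_{N-i}$ below $\hat z_i$. Recall that $r_j(\hat d_j)=A_{N-j}/A_{j-1}$. For $z<\hat z_i$ equality holds in \eqref{eq:z}, and \eqref{eq:marg} gives
\[
\frac{c_i'}{\gamma}<\frac{r_i(\hat d_i)}{A_{N-i}}-\frac1{A_{i-1}}=0 .
\]
For $z\in(\hat z_j,\hat z_{j+1})$ with $j\geq i$ we have $r_i(d_i)>r_j(\hat d_j)$, and so
\[
\frac{c_i'}{\gamma}>\frac1{A_{j-1}}-\frac1{A_{i-1}}\geq0 .
\]
This proves the claim.

It remains to exclude a very early arrival of user $1$. If $z_1\leq\underline z$ then, whatever the others do, \eqref{eq:small} gives $d_1\leq z_1\leq d_1^*-\sqrt{\gamma\rho/v_N}$. His cost is then at least $\gamma\rho/v_N+\gamma=\gamma/v_N$. By continuity, some $z_1>\underline z$ leads to $d_1=d_1^*$, at a cost of at most $\gamma/v_N$. So his cost is not strictly increasing on $[\underline z,\infty)$. It follows that $\hat z_1>\underline z$, and that $\hat z_1$ is his unique best choice in this interval. Since $\hat d_1\neq d_1^*$, it costs strictly less than $\gamma/v_N$. The path is therefore $z_i=\hat z_i$, and \eqref{eq:gaps} gives the stated times.

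\emph{Case 2.} We use backward induction along the proposed path. Suppose that the users before $i$ have followed it, and that the later ones will follow it if $i$ does. Following it then costs $\ell^2+\gamma$, where $\ell:=\bar d_i-d_i^*\geq0$. If $\ell=0$, no other arrival time can achieve this cost. Let $\ell>0$, so that the prescribed arrival time is $\bar d_{i-1}$. A later arrival is clearly worse. If user $i$ arrives at $\bar d_{i-1}-u$, with $0<u\leq1$, then he shares a distance $u$ with user $i-1$. Whatever the later users do,
\[
d_i-a_i\geq1+\frac{\alpha u}{1-\alpha},\qquad d_i-\bar d_i\geq-\frac{(1-2\alpha)u}{1-\alpha}.
\]
His extra cost is
\[
(d_i-\bar d_i)^2+\bigl[2\ell(d_i-\bar d_i)+\gamma(d_i-a_i-1)\bigr].
\]
The bracket is non-negative by assumption, and it is positive if $d_i=\bar d_i$. So the extra cost is positive.
\end{proof}

\begin{remark}
The range of case 1 does not vanish as $N$ grows. For $\rho\leq\rho^*$ we have $\kappa>0.38$ and $1/A_{N-1}-1\leq\rho/(1-2\rho)<4.24\rho$. Hence \eqref{eq:small} holds for every $N$ if $d_N^*-d_1^*\leq1/10$ and $\gamma\rho\leq1/40$. For $N=2$, the condition on the $A_j$ is the condition $\alpha<1/2$ of \cite[Proposition 4.1]{RHV}, and case 2 contains the case $\alpha\geq1/2$, $\gamma>0$ of that proposition.
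\end{remark}

\section{The simultaneous game}
We now allow arbitrary $\gamma$ and $\mathbf d^*$, so that the order of arrivals and departures is not known in advance. Throughout this section $\rho\leq\rho^*$.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm which, given rational $\alpha,\beta,\gamma>0$ and $d_1^*\leq\dots\leq d_N^*$ with $\alpha(N-1)/\beta\leq(3-\sqrt5)/2$, returns an exact CNE with rational arrival times. Its running time is polynomial in the binary length of the input.
\end{theorem}

The proof takes up the rest of the section.

\subsection{Equilibrium conditions}
We first express the slope \eqref{eq:slope} of a single user through pairwise overlaps. Let $w_m:=\log(v_m/v_{m+1})$ for $1\leq m\leq N$. This sequence is positive and increasing. For an array $\theta=(\theta_{jk})_{j<k}$ with entries in $[0,1]$, define
\[
E_i:=\sum_{j<i}w_{i-j}\theta_{ji},\qquad
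L_i:=\sum_{k>i}w_{k-i}\theta_{ik},\qquad
C_i:=\sum_{j<i<k}(w_{k-j}-w_{k-j-1})\theta_{jk}.
\]
These sums measure the overlaps of user $i$ with earlier users, his overlaps with later users, and the overlaps that cross over him. Let
\[
s_i(\theta):=e^{L_i}\bigl(e^{-E_i}+\alpha-\alpha e^{E_i+C_i}\bigr).
\]
If $\theta_{jk}$ is the indicator of $a_k<d_j$, then the sums telescope to $e^{-E_i}=v_{p+1}$, $e^{-L_i}=v_{n_i}$ and $e^{E_i+C_i}=P$. So $s_i$ is the slope $d_i'$ in \eqref{eq:slope} for $m=1$.

For every $\theta$, comparison with the array of ones gives
\begin{equation}\label{eq:bounds}
e^{E_i}\leq\frac1{v_i},\qquad e^{L_i}\leq\frac1{v_N},\qquad e^{E_i+C_i}\leq1+\frac{(i-1)\alpha}{v_N}\leq1+v_N .
\end{equation}
We can therefore write
\begin{equation}\label{eq:split}
\log s_i=F_i-\varepsilon_i,\qquad F_i:=L_i-E_i,\qquad
\varepsilon_i:=-\log\bigl(1-\alpha e^{E_i}(e^{E_i+C_i}-1)\bigr),
\end{equation}
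where $0\leq\varepsilon_i\leq-\log(1-\alpha)=w_1$. It follows that $1/3\leq s_i\leq2$. Furthermore, $s_i$ increases with each $\theta_{ik}$ and decreases with each $\theta_{jk}$ for $j<i\leq k$.

A \emph{pattern} is an array $\sigma=(\sigma_{jk})_{j<k}$ of signs $+$, $0$, $-$. The pattern of a schedule is given by the signs of $d_j-a_k$. Let $s_i^+(\sigma)$ and $s_i^-(\sigma)$ be the largest and smallest values of $s_i(\theta)$, where $\theta_{jk}=1$ if $\sigma_{jk}=+$, $\theta_{jk}=0$ if $\sigma_{jk}=-$, and the other entries are free. By monotonicity both extremes are attained at known arrays of zeros and ones. Since $e^{w_m}=v_m/v_{m+1}$, for rational data they are rational and can be computed in polynomial time.

\begin{proposition}\label{prop:char}
An ordered vector $\mathbf a$ with pattern $\sigma$ is a CNE if and only if, for all $i$,
\[
r_i(d_i)\,s_i^-(\sigma)\leq1\ \text{ when }a_{i-1}<a_i,\qquad
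r_i(d_i)\,s_i^+(\sigma)\geq1\ \text{ when }a_i<a_{i+1}.
\]
\end{proposition}

\begin{proof}
By Proposition \ref{prop:slope}, $D_i'>0$. As $t$ increases within $(a_{i-1},a_{i+1})$, no earlier user is delayed, so $p$ and $P$ do not increase, while $n_i$ does not decrease. Thus $D_i$ is convex on this interval. A small delay of user $i$ turns every tie $d_i=a_k$ into an overlap, and does so for no tie $d_j=a_k$ with $j<i\leq k$. A small advance has the opposite effect. Whenever the move is possible, the corresponding one-sided derivative of $D_i$ at $a_i$ is therefore $s_i^+(\sigma)$ or $s_i^-(\sigma)$, respectively. By \eqref{eq:marg}, the conditions are necessary.

Conversely, assume the conditions. By convexity, the cost of user $i$ is non-increasing between $a_{i-1}$ and $a_i$, and
\begin{equation}\label{eq:right}
r_i(D_i(t))\,D_i'(t)\geq1
\end{equation}
on $(a_i,a_{i+1})$. We will show that, for $i<N$,
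\begin{equation}\label{eq:push}
D_i(t)\geq D_{i+1}(t)\quad\text{and}\quad D_i'(t)\geq D_{i+1}'(t)\qquad\text{for }t>a_{i+1}.
\end{equation}
Since $r_i\geq r_{i+1}$, backward induction on $i$ then extends \eqref{eq:right} to all $t>a_i$, and $\mathbf a$ is a CNE. We use twice that, by \eqref{eq:load} and $P\leq1/v_N$,
\begin{equation}\label{eq:key}
v_{p+1}-(P-1)v_l\geq v_N-(P-1)\geq0,\qquad 1\leq l\leq N.
\end{equation}

First delay user $i$ from $a_i$ to $a_{i+1}$. By \eqref{eq:dyn}, $v_{n_{i+1}}d_{i+1}'$ is $\alpha$ times the sum of $d_j'$ over the users $j\leq i$ with $d_j>a_{i+1}$. If this sum is not empty, then it includes $j=i$ and we have $n_i\geq2$. By Proposition \ref{prop:slope}, the sum is then at least
\[
d_i'+1-P=\frac{v_{p+1}-(P-1)v_{n_i-1}}{v_{n_i}}\geq0 .
\]
Hence $D_i(a_{i+1})\geq D_{i+1}(a_{i+1})$, and it suffices to prove the second inequality in \eqref{eq:push}.

Consider the schedule in which user $i+1$ deviates to $t$. Let $m$ be the size of his group, and let $n:=n_{i+1}\geq m$. Let $p$ be the number of users $j<i$ with $d_j>t$, and let $P$ be the product of their factors $v_{n_j-1}/v_{n_j}$. The schedule in which user $i$ deviates to $t$ is obtained from this one by delaying user $i$ alone. Doing so increases neither $p$ nor $P$. By the previous paragraph, applied to this schedule, it does not advance the departure of the group. Therefore, with $g:=v_m/v_{m+1}\leq v_n/v_{n+1}$,
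\[
D_i'(t)\geq\frac{v_p-(m+1)\alpha P}{v_{n+1}}\geq\frac g{v_n}\bigl(v_p-(m+1)\alpha P\bigr).
\]
The numerator is positive because $m+1\leq N-p$.

If user $i$ has left by time $t$ in the first schedule, then $p=0$ and $P=1$, and the right side equals $v_m/v_n=D_{i+1}'(t)$. Otherwise $n_i\geq m+1$ in that schedule, so the factor of user $i$ is at least $g$. Then $v_nD_{i+1}'(t)\leq v_{p+1}-m\alpha gP$, and by \eqref{eq:key},
\[
v_n\bigl(D_i'(t)-D_{i+1}'(t)\bigr)\geq g(v_p-\alpha P)-v_{p+1}
=\frac{\alpha}{v_{m+1}}\bigl(v_{p+1}-(P-1)v_m\bigr)\geq0 .\qedhere
\]
\end{proof}

For a pattern $\sigma$, let $\mathrm{LP}(\sigma)$ be the following linear system in $(\mathbf a,\mathbf d)$.
\begin{enumerate}
\item[(a)] The vectors $\mathbf a$ and $\mathbf d$ are ordered.
\item[(b)] For $j<k$, the difference $d_j-a_k$ is $\geq0$, $=0$ or $\leq0$, as $\sigma_{jk}$ is $+$, $0$ or $-$.
\item[(c)] The equations \eqref{eq:dyn} hold with $(d_j-a_k)^+$ replaced by $d_j-a_k$ if $\sigma_{jk}=+$, and by $0$ otherwise.
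\item[(d)] $1/s_i^+(\sigma)\leq r_i(d_i)\leq1/s_i^-(\sigma)$ for all $i$.
\end{enumerate}
A solution satisfies \eqref{eq:dyn}. Its own pattern can differ from $\sigma$ only by having more zeros, and these widen the intervals in (d). So \emph{every solution of $\mathrm{LP}(\sigma)$ is a CNE}. It remains to find a pattern whose system is feasible.

\subsection{A smoothed system}
We measure time by the distance that a permanent traveller would have covered. This is the characteristic distance of the bathtub literature \cite{J,A}. On this scale user $i$ occupies an interval $[x_i,x_i+1)$. Given any $x\in\mathbb R^N$, let $q_x(u)$ be the number of these intervals that contain $u$, let $\tau_n:=1/v_n$, and recover the time by
\[
T_x(u):=\tau_0u+\frac12\int\sgn(u-u')\bigl(\tau_{q_x(u')}-\tau_0\bigr)\,du' .
\]
The slope of $T_x$ is $\tau_{q_x(u)}\in[\tau_0,\tau_N]$, and $\tau_N<1.619$. Put $a_i(x):=T_x(x_i)$ and $d_i(x):=T_x(x_i+1)$. Between these two times user $i$ covers a distance of exactly one, so for ordered $x$ they satisfy \eqref{eq:dyn}.

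Let $\lambda:=\gamma/8$, and fix $\eta>0$ with
\begin{equation}\label{eq:eta}
N\eta\leq\min\{1/2,\lambda\alpha\}.
\end{equation}
We replace the overlap indicators by
\[
\theta_{jk}(x):=\min\{1,(x_j+1-x_k)^+/\eta\},
\]
and regard $E_i,L_i,C_i,F_i,\varepsilon_i$ and $s_i$ as functions of $x$. All users thus attach the same weight to a near tie, much as in the normalised equilibria of Rosen \cite{R}. Let $\Lambda(r):=\log r$ on $[1/2,3]$, and extend $\Lambda$ to $\mathbb R$ by its tangents at the endpoints, so that $1/3\leq\Lambda'\leq2$. The smoothed system is
\begin{equation}\label{eq:smooth}
\Lambda\bigl(r_i(d_i(x))\bigr)+\log s_i(x)=0,\qquad i=1,\dots,N.
\end{equation}
Since $1/s_i\in[1/2,3]$, it says that $r_i(d_i(x))=1/s_i(x)$.

\begin{proposition}\label{prop:zero}
The system \eqref{eq:smooth} has an ordered solution.
\end{proposition}

\begin{proof}
Both $d_i(x)-\tau_0x_i$ and $\log s_i(x)$ are bounded. On a large cube $[-R,R]^N$, the left side of equation $i$ is therefore positive when $x_i=R$ and negative when $x_i=-R$. The Poincar\'e--Miranda theorem gives a solution.

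If $x_{i+1}\leq x_i$, then $\theta_{i,i+1}=1$, $\theta_{ik}\geq\theta_{i+1,k}$ for $k>i+1$, and $\theta_{j,i+1}\geq\theta_{ji}$ for $j<i$. As the $w_m$ increase, $L_i\geq L_{i+1}+w_1$ and $E_{i+1}\geq E_i+w_1$. Thus, for every $x$,
\begin{equation}\label{eq:repel}
x_{i+1}\leq x_i\quad\Longrightarrow\quad F_i-F_{i+1}\geq2w_1 .
\end{equation}
In this situation $s_i>s_{i+1}$ by \eqref{eq:split}, and also $r_i(d_i)\geq r_{i+1}(d_{i+1})$. Equations $i$ and $i+1$ cannot then both hold.
\end{proof}

\subsection{Two contractions}
The system \eqref{eq:smooth} is stiff, because $\log s_i$ has slopes of order $1/\eta$. We therefore treat its first term explicitly and its second term implicitly, in the manner of forward-backward splitting \cite{LM}. That is, we write it as
\begin{equation}\label{eq:fb}
x_i+\lambda\log s_i(x)=B_i(x),\qquad B_i(x):=x_i-\lambda\Lambda\bigl(r_i(d_i(x))\bigr).
\end{equation}
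We will show that $B$ contracts, and that the left side has a computable inverse which expands by very little.

In this subsection $N\geq N_0$, where $N_0$ is a sufficiently large absolute constant. Since $\alpha\leq\rho^*/(N-1)$, we may assume that $\alpha\leq0.01$, and then $\alpha\leq w_m\leq2\alpha$ for $1\leq m\leq N$.

\begin{proposition}\label{prop:B}
The map $B$ sends ordered vectors to ordered vectors, and $\|B(x)-B(\tilde x)\|_\infty\leq0.97\,\|x-\tilde x\|_\infty$ for all $x,\tilde x$.
\end{proposition}

\begin{proof}
The derivative $\mu_i$ of $\lambda\Lambda(r_i(\cdot))$ lies in $[1/12,1/2]$. For fixed $x$, the expression $u-\lambda\Lambda(r_i(T_x(u+1)))$ is therefore non-decreasing in both $u$ and $i$. This gives the first assertion.

By continuity, it is enough to bound the derivative of $B$ where the $2N$ points $x_j$, $x_j+1$ are distinct. Call these points $u_e$, and let $\Delta_e$ be the jump of $\tau_{q_x(\cdot)}$ at $u_e$. Then
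\[
T_x(u)=\tau_0u+\frac12\sum_e\Delta_e|u-u_e| .
\]
The jumps sum to zero. Since $\tau_n$ is convex in $n$, the $l$-th upward jump is at most $\tau_l-\tau_{l-1}$. Hence $\frac12\sum_e|\Delta_e|\leq\tau_N-\tau_0$. The derivative of $d_i$ in a direction $\xi$ is thus $\bar\tau_i\xi_i$ plus a term of absolute value at most $(\tau_N-\tau_0)\|\xi\|_\infty$. Here $\bar\tau_i\in[\tau_0,\tau_N]$ is the mean of the two slopes of $T_x$ at $x_i+1$. As $\mu_i\bar\tau_i\leq1$, the derivative of $B_i$ is bounded in absolute value by $\|\xi\|_\infty$ times
\[
1-\mu_i\bar\tau_i+\mu_i(\tau_N-\tau_0)\leq1-\frac{2\tau_0-\tau_N}{12}\leq0.97 .\qedhere
\]
\end{proof}

To invert the left side of \eqref{eq:fb}, we use the fact that the main part $F$ of \eqref{eq:split} is the gradient of a convex function. Let $\psi(u):=\min_z\{z^2/(2\eta)+(u-z)^+\}$, whose derivative is $\min\{1,u^+/\eta\}$. Let $K(y)$ be the unique minimiser of
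\begin{equation}\label{eq:qp}
\frac12\|x-y\|_2^2+\lambda\sum_{j<k}w_{k-j}\,\psi(x_j+1-x_k),\qquad x\in\mathbb R^N.
\end{equation}
With two auxiliary variables for each pair, this is a convex quadratic program. The point $x=K(y)$ is characterised by
\begin{equation}\label{eq:K}
x+\lambda F(x)=y,
\end{equation}
and $K$, like every proximal map, is non-expansive in the Euclidean norm. We apply it on the convex set
\[
\mathcal Y:=\{b+\lambda e:\ b\text{ ordered},\ e\in[0,w_1]^N\}.
\]
For $y\in\mathcal Y$ and $j<k$ we have $y_k-y_j\geq-\lambda w_1$. By \eqref{eq:repel} and \eqref{eq:K}, the coordinates of $K(y)$ are then strictly increasing.

To control the crossing terms $C_i$, we need to know that few users can be nearly tied. Link two users if the distance from $x_j-x_k$ to the integers is at most $\eta$, and call the connected components \emph{classes}. By \eqref{eq:eta}, for each class there is a closed interval $U$ of length at most $(N-1)\eta$ such that the members of the class lie in $U+\mathbb Z$, and all other users are at distance more than $\eta$ from $U+\mathbb Z$.

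\begin{proposition}\label{prop:cluster}
Let $x=K(y)$ with $y\in\mathcal Y$. For every class, each translate $U+m$, $m\in\mathbb Z$, contains at most $4N^{2/3}$ users.
\end{proposition}

\begin{proof}
Let $\nu_m$ be the number of users in $U+m$, and let $g_m$ be the number strictly between $U+m$ and $U+m+1$. Put $W(l):=w_1+\dots+w_l$ and
\[
G_m:=W(g_m+\nu_{m+1})-W(g_m+\nu_m).
\]
Suppose that $\nu_m\geq1$, and let $j$ and $k$ be the first and last users in $U+m$. Counting the entries of $\theta$ that must equal one, and those that may be positive, gives
\begin{align*}
L_j&\geq W(g_m+\nu_m-1), & L_k&\leq W(g_m+\nu_{m+1}),\\
E_k&\geq W(g_{m-1}+\nu_m-1), & E_j&\leq W(g_{m-1}+\nu_{m-1}).
\end{align*}
Hence $F_k-F_j\leq G_m-G_{m-1}+4\alpha$. On the other hand, \eqref{eq:K} and \eqref{eq:eta} give $F_k-F_j\geq-w_1-N\eta/\lambda\geq-3\alpha$. So $G_m\geq G_{m-1}-7\alpha$ whenever $\nu_m\geq1$.

Shift the index so that $\nu:=\nu_0$ is the largest of the $\nu_m$. Then $G_{-1}\geq0$. As long as $\nu_0,\dots,\nu_m$ are positive we have $G_m\geq-7\alpha(m+1)$, and therefore $\nu_{m+1}\geq\nu_m-7(m+1)$. By induction, $\nu_m\geq\nu-7m^2\geq\nu/2$ for $0\leq m\leq\sqrt{\nu/14}$. Thus $N\geq\frac\nu2\sqrt{\nu/14}$, that is, $\nu^3\leq56N^2$.
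\end{proof}

The next estimates are the reason why $\eta$ does not enter the rates of convergence. Put $\delta_N:=32\alpha N^{2/3}$, which is $O(N^{-1/3})$ with an absolute constant.

\begin{proposition}\label{prop:flow}
Let $x=K(y)$ and $\tilde x=K(\tilde y)$, with $y,\tilde y\in\mathcal Y$. Then, for all $i$,
\[
\lambda|E_i(x)-E_i(\tilde x)|\leq\|y-\tilde y\|_1,\qquad
\lambda|C_i(x)-C_i(\tilde x)|\leq\delta_N\|y-\tilde y\|_1 .
\]
\end{proposition}

\begin{proof}
Move along the segment from $\tilde y$ to $y$. Both $x$ and $\theta$ are Lipschitz along it, so it suffices to bound the derivatives, denoted by dots, where they exist. View $\phi_{jk}:=\lambda w_{k-j}\dot\theta_{jk}$ as a flow from $j$ to $k$, with a negative value meaning a flow from $k$ to $j$. If $\phi_{jk}\neq0$, then $\phi_{jk}(\dot x_j-\dot x_k)>0$ and $0\leq x_j+1-x_k\leq\eta$. So the flow always runs towards smaller values of $\dot x$, and only between linked users. In particular it has no directed cycles.

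By \eqref{eq:K}, the net outflow at $i$ is $\lambda\dot F_i=\dot y_i-\dot x_i$. Therefore
\[
\sum_i\sgn(\dot x_i)(\dot y_i-\dot x_i)=\sum_{j<k}\phi_{jk}\bigl(\sgn\dot x_j-\sgn\dot x_k\bigr)\geq0,
\]
which gives $\|\dot x\|_1\leq\|\dot y\|_1$. An acyclic flow is a sum of flows along simple paths from its sources to its sinks. Here the total weight of these paths is $\frac12\|\dot y-\dot x\|_1\leq\|\dot y\|_1$, and each path stays within one class.

The quantity $\lambda\dot E_i=\sum_{j<i}\phi_{ji}$ is the net flow into $i$ from smaller indices. A simple path enters $i$ at most once and leaves it at most once, so a path of unit weight contributes $-1$, $0$ or $1$. This proves the first estimate.

For the second, write $\lambda\dot C_i=\sum_{j<i<k}(1-w_{k-j-1}/w_{k-j})\phi_{jk}$. From $w_m=\int_0^\alpha(v_{m+1}+u)^{-1}du$ we get $w_{m-1}/w_m\geq v_{m+1}/v_m\geq1-2\alpha$, so the coefficients lie in $[0,2\alpha]$. If $\phi_{jk}\neq0$ and $j<i<k$, then $x_i-1<x_j<x_i$. This interval meets at most two translates of $U$, so by Proposition \ref{prop:cluster} it holds at most $8N^{2/3}$ members of any one class. A simple path has at most two edges at each of them. A path of unit weight thus contributes at most $2\alpha\cdot16N^{2/3}=\delta_N$ in absolute value.
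\end{proof}

We can now restore the correction $\varepsilon$. For ordered $b$, define a map of the cube $[0,w_1]^N$ into itself by
\[
\Gamma_b(e):=\varepsilon\bigl(K(b+\lambda e)\bigr).
\]

\begin{proposition}\label{prop:J}
The map $\Gamma_b$ is a contraction in the norm $\|\cdot\|_1$, with factor $0.9$. If $e_b$ is its fixed point, then $x=J(b):=K(b+\lambda e_b)$ is ordered and satisfies $x_i+\lambda\log s_i(x)=b_i$ for all $i$. Moreover, for ordered $b$ and $\tilde b$,
\[
\|J(b)-J(\tilde b)\|_\infty\leq1.01\,\|b-\tilde b\|_\infty .
\]
\end{proposition}

\begin{proof}
As $\theta$ varies, the pair $(E_i,C_i)$ ranges over a rectangle. On this rectangle \eqref{eq:bounds} gives
\[
0\leq\frac{\partial\varepsilon_i}{\partial E_i}\leq\frac{\alpha\, f((i-1)\alpha)}{1-\alpha},\qquad
0\leq\frac{\partial\varepsilon_i}{\partial C_i}\leq3\alpha,\qquad\text{where } f(u):=\frac{1+2u/v_N}{1-u}.
\]
The function $f$ is convex on $[0,\rho]$, with $f(0)=1$ and $f(\rho)=(1+\rho)/(1-\rho)^2<3.62$. Hence $\sum_if((i-1)\alpha)\leq2.31N$. By Proposition \ref{prop:flow}, for $y,\tilde y\in\mathcal Y$,
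\begin{equation}\label{eq:l1}
\lambda\|\varepsilon(K(y))-\varepsilon(K(\tilde y))\|_1
\leq N\alpha\left(\frac{2.31}{1-\alpha}+3\delta_N\right)\|y-\tilde y\|_1\leq0.9\,\|y-\tilde y\|_1 .
\end{equation}
The last step holds for $N\geq N_0$, because $N\alpha\leq\rho^*+\alpha$ and $2.31\rho^*<0.883$. So $\Gamma_b$ is a contraction. The equation for $J(b)$ follows from \eqref{eq:K} and \eqref{eq:split}.

Now let $x=J(b)$ and $\tilde x=J(\tilde b)$, and put $y=b+\lambda e_b$ and $\tilde y=\tilde b+\lambda e_{\tilde b}$. By \eqref{eq:l1},
\[
\|y-\tilde y\|_1\leq10\,\|b-\tilde b\|_1\leq10N\|b-\tilde b\|_\infty .
\]
Choose $i$ to maximise $x_i-\tilde x_i$. Then $\theta_{ik}(x)\geq\theta_{ik}(\tilde x)$ for $k>i$, and $\theta_{ji}(x)\leq\theta_{ji}(\tilde x)$ for $j<i$. Since $\log s_i$ increases with $L_i$ and decreases with $E_i$,
\[
\log s_i(x)-\log s_i(\tilde x)\geq-3\alpha|C_i(x)-C_i(\tilde x)| .
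\]
Subtracting the equations for $x_i$ and $\tilde x_i$, and using Proposition \ref{prop:flow}, we obtain
\[
x_i-\tilde x_i\leq(1+30N\alpha\delta_N)\|b-\tilde b\|_\infty\leq1.01\,\|b-\tilde b\|_\infty
\]
for $N\geq N_0$. Exchanging $b$ and $\tilde b$ completes the proof.
\end{proof}

By Propositions \ref{prop:B} and \ref{prop:J}, the map $J\circ B$ is a contraction of the set of ordered vectors in the norm $\|\cdot\|_\infty$, with factor $0.98$. Its fixed point $x^\eta$ solves \eqref{eq:fb}, and hence \eqref{eq:smooth}.

\subsection{The algorithm}
We use two standard facts. Linear and convex quadratic programs with rational data can be solved exactly in polynomial time \cite{KTK}. The optimal value of a rational linear program, when finite, has binary length polynomial in that of the program \cite[Chapter 10]{S}.

The lengths of the systems $\mathrm{LP}(\sigma)$ are bounded by one polynomial in the input length. Minimising the largest violation of a constraint of $\mathrm{LP}(\sigma)$ is a linear program. So there is a number $\pi$, given by a fixed polynomial in the input length, such that for every $\sigma$ the system $\mathrm{LP}(\sigma)$ is feasible as soon as some point violates each of its constraints by at most $2^{-\pi}$.

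\paragraph{Equilibrium algorithm, for $N\geq N_0$}
\begin{enumerate}
\item[(1)] Let $\eta$ be the largest power of two that satisfies \eqref{eq:eta} and $4\eta\leq2^{-\pi}$.
\item[(2)] Starting from $x=0$, iterate $x\mapsto J(B(x))$ until every difference $d_j(x^\eta)-a_k(x^\eta)$ is known to within $\eta$. Evaluate each $J(b)$ by iterating $\Gamma_b$, which takes one quadratic program \eqref{eq:qp} per step.
\item[(3)] Set $\sigma_{jk}=+$ if the estimate of this difference exceeds $3\eta$, set $\sigma_{jk}=-$ if it is below $-3\eta$, and set $\sigma_{jk}=0$ otherwise.
\item[(4)] Return a solution of $\mathrm{LP}(\sigma)$.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We first show that the system in step (4) is feasible. Let $x=x^\eta$, $\mathbf a=\mathbf a(x)$ and $\mathbf d=\mathbf d(x)$. If $\sigma_{jk}=+$ then $d_j-a_k>2\eta$, and since the slope of $T_x$ is below $2$, we have $\theta_{jk}(x)=1$. If $\sigma_{jk}=-$ then $d_j<a_k$, and $\theta_{jk}(x)=0$. Therefore $s_i^-(\sigma)\leq s_i(x)\leq s_i^+(\sigma)$, and \eqref{eq:smooth} shows that (d) holds exactly. So does (a). If $\sigma_{jk}=0$ then $|d_j-a_k|\leq4\eta$, so the constraints in (b) and (c) are violated by at most $4\eta$. By the choice of $\eta$, the system $\mathrm{LP}(\sigma)$ is feasible. Step (4) thus returns a rational CNE.

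The argument just given applies to any ordered solution of \eqref{eq:smooth}. By Proposition \ref{prop:zero}, some $\mathrm{LP}(\sigma)$ is therefore feasible for $N<N_0$ as well. In that case the number of patterns is bounded by a constant, and we try them all.

It remains to carry out step (2) in finite precision. Note that $\log(1/\eta)$ is polynomial in the input length. If the weights in \eqref{eq:qp} are replaced by positive rationals within $\zeta$ of them, then by \eqref{eq:K} the new minimiser equals $K(y')$ for some $y'$ with $\|y'-y\|_\infty\leq\lambda N\zeta$. Since $K$ is non-expansive, it can be evaluated to $l$ binary places in time polynomial in $l$ and in the lengths of $y$ and the input. The same is true of the explicit functions $\varepsilon$, $B$, $\mathbf a$ and $\mathbf d$, whose Lipschitz constants are at most exponential in a polynomial of the input length. Approximate values can be returned to the cube by rounding inwards, and to the ordered vectors by taking running maxima. This changes the error by at most a constant factor.

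Finally, consider a contraction with factor at most $0.98$, each step of which is performed with error at most $\zeta$. After $l$ steps the distance to the fixed point is at most $0.98^l$ times the initial distance, plus $50\zeta$. The initial distance is at most $Nw_1$ for $\Gamma_b$. For $J\circ B$ it is at most $50\|J(B(0))\|_\infty\leq50(\|B(0)\|_\infty+\lambda\log3)$. Both loops therefore reach the required accuracy after polynomially many steps, on numbers with polynomially many digits.
\end{proof}

\section{Concluding remarks}
Up to load $\rho^*$, the exponential number of arrival-departure orders does not make the simultaneous game hard. The logarithms of the users' slopes are, up to a small correction, the gradient of a convex function of the distance coordinates. Convex programming can therefore select the order.

The algorithm returns one equilibrium, and there may be a continuum of them, as is already the case for two users \cite{RHV}. We have made no attempt to reduce $N_0$, and the estimates above make it very large. It would be useful to know whether the iteration converges for every $N$, and whether the best response heuristic of \cite{RHV} converges in the same range of loads.

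Two further questions remain. Theorem \ref{thm:main} says nothing about loads above $\rho^*$, which include the large numerical examples of \cite{RHV}. For the sequential game, the complexity of finding an equilibrium path outside the two regimes of Theorem \ref{thm:spne} is open.

\end{document}
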